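# Attaining the Optimal Convex Combination of Ordinary and Two-stage Least Squares Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best convex combination of the ordinary least squares (OLS) and two-stage least squares (TSLS) estimators is at least as accurate as either of them, but its proportion parameter is unknown. Ginestet, Emsley and Landau (2015) estimated this proportion and obtained consistency. We construct a new closed-form estimate and prove a finite-sample oracle inequality for it. With $k$ regressors, $l$ instruments and first-stage strength $\lambda\gtrsim\sqrt{kl}$, the mean squared error (MSE) exceeds that of the best proportion, even one chosen in hindsight, by at most a constant times $1/\lambda+l/\lambda^2$. The errors are homoscedastic and sub-Gaussian, endogeneity is linear, and both $k$ and $l$ may be proportional to the sample size $n$. With strong instruments, the excess is $O(1/n)$, whereas the oracle MSE is at least of order $k/n$ for large $k$. No estimator has a uniformly smaller order of excess. The original proportion and the Stein-like proportion of Hansen (2017) miss this order by unbounded factors. In fixed dimension, the new estimator is also MSE consistent without homoscedasticity and without any moment condition on the TSLS estimator.

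## 1. Introduction

Instrumental variables (IVs) protect a regression against confounding, at a price in precision. An analyst holding both an OLS and a TSLS estimate may therefore wish to average them. Can the data reveal the right weight? And how much is lost by having to estimate it?

Ginestet, Emsley and Landau (2015), hereafter GEL, called such an average the convex least squares (CLS) estimator. Their Proposition 3 states that, at the true optimal proportion, its MSE is no larger than those of OLS and TSLS. Their main result on the feasible estimator, Proposition 5, states consistency in probability and in mean square. It concerns fixed dimensions and assumes that TSLS has a finite variance. It does not say whether the advantage of the optimal proportion survives estimation.

Subsequent work has mostly compared feasible combinations with TSLS. Hansen (2017) showed that a weight based on the Hausman statistic lowers asymptotic risk under local endogeneity, given more than two endogenous regressors. Cheng, Liao and Shi (2019) proved uniform asymptotic dominance for averaging GMM estimators, and Mehrabani (2024) derived dominance conditions from small-disturbance expansions. Andrews and Mikusheva (2026) obtained exact dominance of TSLS for one endogenous regressor, in a Gaussian experiment with known covariance. The optimal weight itself is the target of the plug-in rule of DiTraglia (2016). For a scalar parameter, Armstrong, Kline and Sun (2024) quantify the unavoidable proportional loss relative to an oracle. In all of these results the number of regressors is fixed.

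For normal means, it is classical that the James–Stein estimator comes within a dimension-free additive term of the best linear shrinkage (James and Stein, 1961; see Tibshirani and Rosset, 2019). Green and Strawderman (1991) used such shrinkage to combine a biased estimator with an unbiased one. That theory does not apply directly here. The TSLS estimator is neither normal nor unbiased, its variance can be infinite, and its bias grows with the number of instruments (Nagar, 1959; Bekker, 1994).

The main contribution of this paper is an inequality of the James–Stein type for the actual finite-sample MSE of a feasible CLS estimator. Its benchmark is the best convex combination, and its leading constant is one. It covers just-identified models as well as models in which TSLS is inconsistent. We know of no earlier result of this kind for IV estimation.

Section 2 defines the estimator and states the oracle inequality, followed by a stronger form of GEL's consistency result. Section 3 gives a lower bound and compares existing proportions. Section 4 concludes, and all proofs are in the appendix.

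## 2. Combining OLS and TSLS Estimators

### 2.1 Model and Estimators

Consider the two-level system
$$y=X\beta+\varepsilon,\qquad X=M+D,\qquad M:=Z\Gamma,$$
where $X$ is $n\times k$ and $Z$ is $n\times l$. Let $P$ be the orthogonal projection onto the columns of $Z$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\operatorname{MSE}(b):=\mathbb E|b-\beta|^2$. This is the trace criterion of GEL.

For a symmetric matrix $H$, put $\beta_H:=(X'HX)^{-1}X'Hy$. The OLS and TSLS estimators are $\hat\beta:=\beta_I$ and $\tilde\beta:=\beta_P$, with $\tilde\beta:=\hat\beta$ if $X'PX$ is singular. We also use the limited information maximum likelihood (LIML) estimator,
$$\beta_L:=\beta_{P-\hat\kappa I},\qquad \hat\kappa:=\min\{z'Pz/z'z:\ 0\ne z\in\operatorname{col}[X,y]\}.$$
The three residual vectors are denoted by $\hat e$, $\tilde e$ and $e_L$.

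Except in Section 2.5, $Z$ is fixed and has rank $l$, where $k\le l\le n/2$. The following assumptions involve a constant $K\ge1$.

- **(A1)** *Linear endogeneity:* $D=\varepsilon\rho'+U$ for some $\rho\in\mathbb R^k$. The rows $(\varepsilon_i,U_i)$ are i.i.d., with $\mathbb EU_i=0$, $\mathbb E[\varepsilon_i|U_i]=0$ and $\mathbb E[\varepsilon_i^2|U_i]=\sigma^2>0$.
- **(A2)** *Tails:* $\mathbb E[\exp\{\varepsilon_i^2/(K\sigma)^2\}|U_i]\le2$, and $\mathbb E\exp\{(U_ia)^2/K^2\}\le2$ for every unit vector $a$.
- **(A3)** *Scaling:* $K^{-1}I\preceq M'M/n+\operatorname{Var}(U_i)\preceq KI$, and $\sigma|\rho|\le K$.
- **(A4)** *Integrability of OLS:* $\hat\beta$ exists almost surely, and $\mathbb E|\hat\beta-\beta|^4\le\sigma^4n^K$.

Exogenous covariates are allowed, and (A1) is automatic for i.i.d. centred jointly normal errors. Condition (A4) only excludes pathological designs. For example, it holds for normal errors when the eigenvalues of $\operatorname{Var}(D_i)$ are bounded away from zero and $n-l-k\ge8$, because $X'X$ then dominates the Wishart matrix $D'(I-P)D$.

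The strength of the instruments enters through
$$\lambda:=\lambda_{\min}(M'M)>0,\qquad v:=\frac1\lambda+\frac l{\lambda^2}.$$

### 2.2 Bias/Variance Trade-off

Let $T:=X-\varepsilon\rho'=M+U$. Isolating this part of the regressors is a familiar device (Nagar, 1959; Moreira, 2003). For symmetric $H$, define
$$A_H:=T'HT,\qquad Q_H:=A_H^{-1}T'H,\qquad u_H:=Q_H\varepsilon,\qquad w_H:=A_H^{-1}\rho,$$
$$\xi_H:=1+\rho'u_H,\qquad s_H:=\varepsilon'H(\varepsilon-Tu_H).$$
The next identity is purely algebraic.

**Proposition 1.** *Suppose that $A_H$ and $X'HX$ are invertible, and that $\xi_H^2+s_H\rho'w_H\neq0$. Then*
$$\beta_H-\beta=\theta_Hu_H+m_Hw_H,\qquad(\theta_H,m_H):=\frac{(\xi_H,s_H)}{\xi_H^2+s_H\rho'w_H}.$$
*Moreover, $\theta_H=1-\rho'(\beta_H-\beta)$ and $m_H=(y-X\beta_H)'H(y-X\beta_H)$.*

Given $T$, the vector $u_H$ is centred noise and $w_H$ is a fixed direction of bias. All the nonlinearity is confined to two scalars, however large $k$ may be. For LIML we have $s_H=0$, so the second term vanishes.

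### 2.3 Convex Least Squares (CLS)

For $\pi\in[0,1]$, let
$$\bar\beta(\pi):=\pi\hat\beta+(1-\pi)\tilde\beta=\tilde\beta+\pi d,\qquad d:=\hat\beta-\tilde\beta.$$
Let $\pi^\circ$ minimize the realized loss $\ell(\pi):=|\bar\beta(\pi)-\beta|^2$ over $[0,1]$. Our benchmark is the oracle risk $R:=\mathbb E\,\ell(\pi^\circ)$, which satisfies
$$R\le\min_{\pi\in[0,1]}\operatorname{MSE}(\bar\beta(\pi))\le\min\{\operatorname{MSE}(\hat\beta),\operatorname{MSE}(\tilde\beta)\}.\tag{1}$$
The middle term is GEL's benchmark. The quantity $R$ is also a lower bound on the MSE of every data-driven convex combination.

### 2.4 CLS Estimation

To find $\pi^\circ$ one needs the single unknown number
$$(\tilde\beta-\beta)'d=(\tilde\beta-\beta_L)'d+(\beta_L-\beta)'d.$$
The first term on the right is observed. We estimate the second by a covariance penalty, in the tradition of Mallows (1973) and Stein (1981). Put
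$$W:=(1-\hat\kappa)\{X'(P-\hat\kappa I)X\}^{-1},\qquad\nu:=n-2k+\operatorname{tr}(X'XW),$$
$$\hat\sigma^2:=\frac{\hat e'\hat e}{n-k},\qquad\check\sigma^2:=\frac{e_L'\tilde e}{\nu}.$$
The proposed proportion is
$$\check\pi:=\left[\frac{\check\sigma^2\operatorname{tr}W-\hat\sigma^2\operatorname{tr}(X'X)^{-1}+(\beta_L-\tilde\beta)'d}{|d|^2}\right]_0^1,\tag{2}$$
where the brackets denote truncation to $[0,1]$. Formula (2) is used whenever
$$d\neq0,\qquad X'X\succeq I,\qquad X'PX\succ\max\{l/n,\hat\kappa\}\,X'X.\tag{3}$$
Otherwise we set $\check\pi:=1$. Under (3) we have $W\succeq(X'X)^{-1}$, so that $\nu\ge n-k$. No knowledge of $K$, $\lambda$, $\rho$ or $\sigma$ is needed.

The following is our main result.

**Proposition 2.** *There are constants $c_*,C>0$, depending only on $K$, such that under (A1–A4) and $kv\le c_*$,*
$$\operatorname{MSE}(\bar\beta(\check\pi))\le R+C\sigma^2\left(\frac1\lambda+\frac l{\lambda^2}\right).$$
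*In addition, $\mathbb E|\bar\beta(\check\pi)-\bar\beta(\pi^\circ)|^2\le C\sigma^2v$.*

The condition $kv\le c_*$ asks that $\lambda$ exceed a constant multiple of $\sqrt{kl}$. The remainder has the order of the LIML variance of a *single* coefficient, although the risk is summed over all $k$ coefficients. It therefore becomes negligible as $k$ grows.

**Corollary 1.** *Under the conditions of Proposition 2, there is a constant $C$, depending only on $K$, such that $k\ge Cnv$ implies*
$$\operatorname{MSE}(\bar\beta(\check\pi))\le\Big(1+\frac{Cnv}k\Big)R\le\Big(1+\frac{Cnv}k\Big)\min\{\operatorname{MSE}(\hat\beta),\operatorname{MSE}(\tilde\beta)\}.$$

If $\lambda/n$ is bounded away from zero, the factor is $1+O(1/k)$. This holds uniformly over the endogeneity allowed by (A3), over $k\le l\le n/2$, and over $k$ up to a fixed fraction of $n$. Thus the guarantee that GEL proved for the unknown proportion holds, up to this factor, for an estimated one.

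### 2.5 CLS Consistency

We now set (A1–A4) aside. Let $k$ and $l$ be fixed, and let the rows $(x_i,z_i,\varepsilon_i)$ be i.i.d. with finite second moments. Assume the following.

- **(B1)** *Exogeneity:* $\mathbb E[z_i'\varepsilon_i]=0$, and $\mathbb E[|z_i|^2\varepsilon_i^2]<\infty$.
- **(B2)** *Identification:* $\mathbb E[x_i'x_i]$ and $\mathbb E[z_i'z_i]$ are invertible, and $\mathbb E[z_i'x_i]$ has rank $k$.
- **(B3)** *Integrability of OLS:* for some sample size $n_0$, $\hat\beta$ exists almost surely and is square-integrable.

**Proposition 3.** *Under (B1–B3), $\operatorname{MSE}(\bar\beta(\check\pi))\to0$.*

These conditions are implied by those of GEL's Proposition 5. We have dropped both of its homoscedasticity assumptions and the square-integrability of TSLS. The latter fails in the normal model whenever $l\le k+1$ (Kinal, 1980). In that case every fixed proportion $\pi<1$ has infinite MSE.

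## 3. Comparisons with Other Estimators

### 3.1 A Gaussian Model

Let $M'M=nI$, let $D$ have independent standard normal entries, and let
$$\varepsilon=D\gamma+e,\qquad |\gamma|\le1,\tag{4}$$
where $e\sim N(0,I_n)$ is independent of $D$. Then $\sigma^2=1+|\gamma|^2$, $\rho=\gamma/\sigma^2$ and $\lambda=n$. When $k/n$ is small, Proposition 2 gives
$$\operatorname{MSE}(\bar\beta(\check\pi))-R\le C/n$$
with an absolute constant $C$. This order cannot be improved, even by leaving the class of convex combinations.

**Proposition 4.** *There is an absolute constant $c>0$ such that, in model (4), for all fixed $k\le l$ and every sequence of estimators $b_n$,*
$$\liminf_{n\to\infty}\ n\sup_{\beta,\,|\gamma|\le1}\{\operatorname{MSE}(b_n)-R\}\ge c.$$

### 3.2 Existing Proportions

Let $\tilde\sigma^2:=\tilde e'\tilde e/(n-k)$. Since $\hat e'\tilde e=\hat e'\hat e$, GEL's proportion can be written as
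$$\hat\pi=\frac{\operatorname{tr}V}{\operatorname{tr}V+|d|^2},\qquad V:=\tilde\sigma^2(X'PX)^{-1}-\hat\sigma^2(X'X)^{-1}.$$
The Stein-like proportion of Hansen (2017), with the usual constant $k-2$, is
$$\hat\pi_S=\min\Big\{1,\frac{(k-2)s^2}{d'\{(X'PX)^{-1}-(X'X)^{-1}\}^{-1}d}\Big\},$$
where $s^2$ may be either $\hat\sigma^2$ or $\tilde\sigma^2$. Neither proportion satisfies Proposition 2.

**Proposition 5.** *Consider model (4) as $n\to\infty$.*

*(i) If $k\le l$ are fixed and $\gamma=0$, then*
$$\liminf n\{\operatorname{MSE}(\bar\beta(\hat\pi))-R\}\ge k/8.$$

*(ii) If $|\gamma|=1$, $l/n\to0$, $l/k\to\infty$ and $kl/n\to\infty$, then for $\pi\in\{\hat\pi,\hat\pi_S\}$,*
$$\liminf\frac{n^2}{kl}\{\operatorname{MSE}(\bar\beta(\pi))-R\}\ge\frac12.$$

In (i), the rule $\hat\pi$ mistakes the sampling noise in $d$ for bias. In (ii), both rules move towards OLS although TSLS is already biased in that direction. Their excess risks are larger than that of $\check\pi$ by factors of order at least $k$ and $kl/n$, respectively.

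## 4. Conclusions

The optimal combination of OLS and TSLS can be estimated at roughly the cost of one additional coefficient. With many regressors and strong instruments, the feasible estimator is therefore asymptotically as accurate as the best convex combination chosen in hindsight.

The result has limits. Proposition 2 does not assert exact dominance of TSLS, and for small $k$ its remainder may be comparable to the risk. It requires linear endogeneity and homoscedasticity, without which we have only proved consistency. We have shown that the remainder is optimal for strong instruments, but not that the term $l/\lambda^2$ or the condition $kv\le c_*$ is necessary. The constants have not been evaluated, and no simulations are reported.

## Appendix A. Proofs of Propositions

### Proof of Proposition 1

Drop the subscript $H$, and put $\delta:=\theta u+mw$. Then
$$\rho'\delta=\theta(\xi-1)+m\rho'w=1-\theta,$$
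so that
$$r:=\varepsilon-X\delta=\theta(\varepsilon-Tu)-mTw.$$
Since $T'H(\varepsilon-Tu)=0$ and $\theta s=m\xi$, we obtain
$$T'Hr=-m\rho,\qquad \varepsilon'Hr=\theta s-m(\xi-1)=m.$$
Hence $X'Hr=0$, which identifies $\delta$ with $\beta_H-\beta$. Finally, $r'Hr=\varepsilon'Hr=m$. ∎

### Proof of Proposition 2

Rescaling $y$, we may take $\sigma=1$. The constants $c,C$ depend only on $K$ and may change from line to line. The constant $c_*\le1$ is taken sufficiently small. By (A3), $\lambda\le Kn$. Hence $1/n\le Cv$ and $k\le c_*\lambda\le c_*Kn$. We write $H_\kappa:=P-\kappa I$. The subscript $\kappa$ stands for $H_\kappa$, and the subscript $L$ for $H_{\hat\kappa}$.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $x$ has independent centred coordinates with bounded sub-Gaussian norms, then for any fixed matrix $B$ and any $t>0$,
$$\mathbb P\big\{|x'Bx-\mathbb Ex'Bx|>C(\|B\|_F\sqrt t+\|B\|t)\big\}\le2e^{-t}.\tag{5}$$

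**Step 1: The design and the LIML root.** Put
$$\Xi:=[U,\varepsilon],\qquad \Psi:=[T,\varepsilon]=[M,0]+\Xi,\qquad\Omega:=\operatorname{diag}(\operatorname{Var}(U_i),1).$$
Apply (5) to $\Xi a$, with $a$ in a $1/4$-net of the unit sphere having at most $9^{k+1}$ points. For symmetric $B$ and $t\ge k$, this gives
$$\|\Xi'B\Xi-(\operatorname{tr}B)\Omega\|\le C(\|B\|_F\sqrt t+\|B\|t)\tag{6}$$
with probability at least $1-2e^{-t}$.

Let $P_M$ be the projection onto the columns of $M$. Use (6) with $B=I$ and $B=P_M$, taking $t$ to be a small multiple of $n$. Since $\|M'\Xi\|\le\sqrt{Kn}\,\|P_M\Xi\|$, we obtain
$$\frac n{2K}I\preceq\Psi'\Psi\preceq2KnI\tag{7}$$
with probability at least $1-4e^{-cn}$.

The matrix $H_*:=H_{l/n}$ satisfies $\operatorname{tr}H_*=0$, $\|H_*\|\le1$ and $\|H_*\|_F^2\le l$. Fix a small $\eta>0$ depending only on $K$. Use (6) with $B=H_*$ and $B=P_M$, taking $t$ to be a small multiple of $1/v$. Since $l/v\le\lambda^2$ and $1/v\le\lambda$,
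$$\|\Xi'H_*\Xi\|\le\eta^2\lambda,\qquad\|P_M\Xi\|^2\le\eta^2\lambda\tag{8}$$
with probability at least $1-4e^{-c/v}$.

Suppose that (7) and (8) hold. As $H_*M=(1-l/n)M$,
$$\Psi'H_*\Psi=(1-l/n)([M,0]+P_M\Xi)'([M,0]+P_M\Xi)+\mathcal R,\qquad\|\mathcal R\|\le2\eta^2\lambda.\tag{9}$$
Both $T$ and $X$ are obtained by multiplying $\Psi$ on the right by a matrix that maps $[M,0]$ to $M$ and has singular values in $[1,2K]$. For small $\eta$, it follows that
$$\frac n{2K}I\preceq Y'Y\preceq8K^3nI,\qquad Y'H_*Y\succeq\frac\lambda4I,\qquad Y\in\{T,X\}.\tag{10}$$
Consequently, $Y'H_\kappa Y\succeq(\lambda/8)I$ for all $\kappa$ in
$$J:=\{\kappa\ge0:\ |\kappa-l/n|\le\lambda/(64K^3n)\}\subset[0,1).$$

Now $\hat\kappa-l/n$ is the minimum of $z'H_*z/z'z$ over the column space of $\Psi$. Taking $z=\varepsilon$ bounds it above by $2K\eta^2\lambda/n$. Equations (7) and (9) bound it below by $-4K\eta^2\lambda/n$. Thus $\hat\kappa\in J$ for small $\eta$, and the two matrix conditions in (3) hold.

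Finally, $\Psi'H_{\hat\kappa}\Psi$ is singular, while its block $A_L$ is invertible. Its Schur complement therefore vanishes, that is, $s_L=0$.

**Step 2: Conditional concentration.** Let $\mathcal G_0$ be the event that (10) holds for $Y=T$. This event depends only on $U$, and we work on it throughout this step. We have $A_P=T'H_*T+(l/n)A_I\succeq c(\lambda+l)I$. Moreover,
$$Q_IQ_H'=A_I^{-1},\qquad Q_PQ_P'=A_P^{-1},\qquad Q_PQ_\kappa'=(1-\kappa)A_\kappa^{-1}.\tag{11}$$
From $H_\kappa^2=(1-2\kappa)H_\kappa+\kappa(1-\kappa)I$, and by differentiating $A_\kappa Q_\kappa=T'H_\kappa$, we also get
$$Q_\kappa Q_\kappa'=(1-2\kappa)A_\kappa^{-1}+\kappa(1-\kappa)A_\kappa^{-1}A_IA_\kappa^{-1},\qquad\partial_\kappa Q_\kappa=A_\kappa^{-1}A_I(Q_\kappa-Q_I).$$
Since $\kappa\le(l+\lambda)/n$ on $J$, these identities give
$$\|Q_I\|+\|Q_P\|+\|Q_\kappa\|\le C\sqrt v,\qquad\|\partial_\kappa Q_\kappa\|\le C\sqrt v\,n/\lambda\qquad(\kappa\in J).\tag{12}$$

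Let $\zeta$ denote a nonnegative random variable, possibly different at each occurrence, such that $\mathbb E[\zeta^p1_{\mathcal G_0}]\le C_p$ for every $p\ge1$. Here $C_p$ depends only on $p$ and $K$. This class is closed under sums and products.

If $B$ and $b$ are functions of $U$, then (5) and the sub-Gaussian bound for linear forms, applied conditionally on $U$, give
$$|\varepsilon'B\varepsilon-\operatorname{tr}B+b'\varepsilon|\le\zeta(\|B\|_F+|b|).\tag{13}$$
This bound extends to suprema over $J$. Let $f(\kappa)$ be a centred form as in (13). Suppose that throughout $J$ its coefficients have size at most $r$, a function of $U$, and their derivatives have size at most $Crn/\lambda$. Since $J$ has length at most $C\lambda/n$, Minkowski's inequality yields
$$\sup_J|f|\le|f(l/n)|+\int_J|\partial_\kappa f|\,d\kappa\le\zeta r.$$

We have $\|TQ_\kappa\|_F\le C\sqrt{nkv}\le C\sqrt n$ and $\operatorname{tr}(TQ_\kappa)=k$, and likewise for $Q_I$ and $Q_P$. Hence, simultaneously for $H=I$, $H=P$ and all $H=H_\kappa$ with $\kappa\in J$,
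$$|\xi_H-1|\le\zeta\sqrt v,\qquad|\varepsilon'(\varepsilon-Tu_H)-(n-k)|\le\zeta\sqrt n.\tag{14}$$

Put $G:=Q_P-Q_I$, so that $GQ_I'=0$, and define
$$\tau_1:=\|Q_I\|_F^2=\operatorname{tr}A_I^{-1},\qquad\tau_2:=\|G\|_F^2=\operatorname{tr}(A_P^{-1}-A_I^{-1}).$$
For $|\alpha_1|,|\alpha_2|\le2$ and $b\in\operatorname{span}(w_I,w_P)$, consider
$$g:=\alpha_1u_I+\alpha_2G\varepsilon+b,\qquad N:=(\alpha_1^2\tau_1+\alpha_2^2\tau_2+|b|^2)^{1/2}.\tag{15}$$
Let $F_\kappa$ be any one of $Q_\kappa$, $A_I(Q_\kappa-Q_I)/n$ and $Q_P$. We claim that, simultaneously for all $(\alpha_1,\alpha_2,b)$ and all $\kappa\in J$,
$$\big||g|-N\big|\le\zeta\sqrt v,\tag{16}$$
$$\big|(F_\kappa\varepsilon)'g-\operatorname{tr}\{(\alpha_1Q_I+\alpha_2G)F_\kappa'\}\big|\le\zeta\sqrt v\,N.\tag{17}$$

To prove (16), expand
$$|g|^2-N^2=\alpha_1^2(|u_I|^2-\tau_1)+\alpha_2^2(|G\varepsilon|^2-\tau_2)+2\alpha_1\alpha_2u_I'G\varepsilon+2b'(\alpha_1u_I+\alpha_2G\varepsilon).$$
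Write $b$ in an orthonormal basis of $\operatorname{span}(w_I,w_P)$. This basis depends only on $U$ and has at most two elements. We are left with a bounded number of centred forms that do not depend on $(\alpha_1,\alpha_2,b)$. By (12), (13) and $\|B_1'B_2\|_F\le\|B_1\|\|B_2\|_F$, each displayed term is at most $\zeta\sqrt vN$ in absolute value. Dividing by $|g|+N$ gives (16), the case $N=0$ being trivial.

For (17), apply the supremum bound to the inner products of $F_\kappa\varepsilon$ with $u_I$, with $G\varepsilon$, and with the basis vectors. After centring, these are bounded by $\zeta\sqrt{v\tau_1}$, $\zeta\sqrt{v\tau_2}$ and $\zeta\sqrt v$, respectively. This proves the claim. Because the bounds are simultaneous, we may use them at coefficients and values of $\kappa$ that depend on $\varepsilon$.

**Step 3: The size of the traces.** Let $\mathcal G\subset\mathcal G_0$ be the event on which (7) and (8) hold, and $|\xi_H-1|\le1/2$ for every $H$ in (14). By Step 1 and Markov's inequality,
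$$\mathbb P(\mathcal G^c)\le Cv^2.\tag{18}$$
We work on $\mathcal G$ until Step 6.

Here $0\le s_I\le|\varepsilon|^2\le Cn$ and $0\le s_P\le\varepsilon'P\varepsilon\le C(\lambda+l)$. Thus $0\le s_H\rho'w_H\le C$ for $H=I,P$. By Proposition 1, $\theta_L=1/\xi_L$ and $\hat e'\hat e=\theta_Is_I/\xi_I$. Together with (14), this gives
$$c\le\theta_I,\theta_P\le2,\qquad|\theta_L-1|\le\zeta\sqrt v,\qquad|\hat\sigma^2-\theta_I|\le\zeta\sqrt v.\tag{19}$$

The vector $d$ has the form (15), with
$$\alpha_1=\alpha:=\theta_I-\theta_P=-\rho'd,\qquad \alpha_2=-\theta_P.$$
From now on, $N$ refers to this representation of $d$.

Let
$$\Delta:=GQ_L'=(1-\hat\kappa)A_L^{-1}-A_I^{-1},\qquad h:=\operatorname{tr}(A_I\Delta).$$
Each eigenvalue $r$ of $A_I^{-1/2}A_PA_I^{-1/2}$ satisfies $r\le1$ and $r-\hat\kappa\ge c\lambda/n$. In the same eigenbasis, $A_I^{1/2}\Delta A_I^{1/2}$ and $A_I^{1/2}(A_P^{-1}-A_I^{-1})A_I^{1/2}$ have eigenvalues $(1-r)/(r-\hat\kappa)$ and $(1-r)/r$, respectively. Since $r/(r-\hat\kappa)\le C(1+l/\lambda)=C\lambda v$,
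$$0\preceq\Delta\preceq C\lambda v\,(A_P^{-1}-A_I^{-1}).$$
Also, $\operatorname{tr}\Delta\le8k/\lambda$. Multiplying the two bounds on the trace, and using $\theta_P\ge c$, we find
$$(\operatorname{tr}\Delta)^2\le Ckv\,\tau_2\le CN^2.$$
Combining this with $|\alpha|\le K|d|$ and (16) yields
$$|\alpha|+\operatorname{tr}\Delta+h/n\le\zeta(N+\sqrt v),\qquad\tau_1+\operatorname{tr}\Delta+h/n\le C.\tag{20}$$

For every symmetric $H$, the matrix $X'HX-T'HT$ has the form $\rho a'+a\rho'$, and so has rank at most two. The difference of the inverses then also has rank at most two. The trace of such a matrix is at most twice its operator norm in absolute value. By (10),
$$\operatorname{tr}(X'X)^{-1}=\tau_1+O(v),\qquad\operatorname{tr}W=\tau_1+\operatorname{tr}\Delta+O(v),\qquad\frac\nu n=\frac{n-k+h}n+O(v).\tag{21}$$
For the last equality, note that
$$\nu-(n-k+h)=\operatorname{tr}\{(X'X-A_I)W\}+\operatorname{tr}\{A_I(W-(1-\hat\kappa)A_L^{-1})\}=O(n/\lambda).$$

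**Step 4: The covariance penalty.** Write $a\approx b$ if $|a-b|\le\zeta(\sqrt vN+v)$. This relation is preserved under multiplication by a quantity bounded by $\zeta$. Moreover, if $|a|\le\zeta(N+\sqrt v)$, a factor multiplying $a$ can be changed by $\zeta\sqrt v$ without affecting the relation.

Since $\beta_L-\beta=\theta_Lu_L$, inequality (17) with $F_\kappa=Q_\kappa$, followed by (19) and (20), gives
$$(\beta_L-\beta)'d\approx\alpha\tau_1-\theta_P\operatorname{tr}\Delta.\tag{22}$$

Next, we have
$$e_L=\theta_L(\varepsilon-Tu_L),\qquad \hat e-\tilde e=-Td+\alpha\varepsilon,\qquad T'(\varepsilon-Tu_L)=A_I(u_I-u_L).$$
It follows that
$$e_L'(\hat e-\tilde e)=\theta_L\big\{(u_L-u_I)'A_Id+\alpha\,\varepsilon'(\varepsilon-Tu_L)\big\}.$$
By (11), $Q_I(Q_L-Q_I)'=0$ and $G(Q_L-Q_I)'=\Delta$. Apply (17) with $F_\kappa=A_I(Q_\kappa-Q_I)/n$ to the first term, and (14) to the second. We obtain
$$\frac{e_L'(\hat e-\tilde e)}n\approx\frac{\alpha(n-k)-\theta_Ph}n.$$

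Because $X'\hat e=0$, we have $e_L'\hat e=(n-k)\hat\sigma^2$. Hence, by (19)–(21),
$$\frac\nu n(\hat\sigma^2-\check\sigma^2)=\frac{e_L'(\hat e-\tilde e)+\hat\sigma^2(\nu-n+k)}n\approx\frac{\alpha(n-k)-\theta_Ph+\theta_Ih}n\approx\frac\nu n\,\alpha.$$
As $\nu\ge n/2$, this shows that $\hat\sigma^2-\check\sigma^2\approx\alpha$. Therefore
$$\begin{aligned}\Phi&:=\hat\sigma^2\operatorname{tr}(X'X)^{-1}-\check\sigma^2\operatorname{tr}W\\&=(\hat\sigma^2-\check\sigma^2)\operatorname{tr}W-\hat\sigma^2\{\operatorname{tr}W-\operatorname{tr}(X'X)^{-1}\}\\&\approx\alpha(\tau_1+\operatorname{tr}\Delta)-\theta_I\operatorname{tr}\Delta\\&=\alpha\tau_1-\theta_P\operatorname{tr}\Delta.\end{aligned}$$
Comparing with (22), and using $N\le|d|+\zeta\sqrt v$, we conclude that the error $\mathcal E:=(\beta_L-\beta)'d-\Phi$ satisfies
$$|\mathcal E|\le\zeta(\sqrt v\,|d|+v).\tag{23}$$

**Step 5: The excess loss on $\mathcal G$.** If $d=0$, there is no excess loss. Otherwise, (2) shows that $\check\pi$ minimizes $\ell(\pi)-2\pi\mathcal E$ over $[0,1]$. Truncation is a contraction, so $|\check\pi-\pi^\circ|\le\min\{1,|\mathcal E|/|d|^2\}$. Thus
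$$\ell(\check\pi)-\ell(\pi^\circ)\le2(\check\pi-\pi^\circ)\mathcal E\le2\min\{|\mathcal E|,\mathcal E^2/|d|^2\}\le\zeta v.$$
The last inequality follows from (23), using the first term of the minimum if $|d|\le\sqrt v$ and the second otherwise. The contribution of $\mathcal G$ to the excess risk is therefore at most $Cv$.

**Step 6: The remaining event.** Under (3),
$$(l/n)|X(\tilde\beta-\beta)|^2\le|PX(\tilde\beta-\beta)|^2\le\varepsilon'P\varepsilon.$$
By convexity of $\ell$, it follows that, whether or not (3) holds,
$$\ell(\check\pi)\le|\hat\beta-\beta|^2+1\{X'X\succeq I\}\,\|(X'X)^{-1}\|\,\frac nl\,\varepsilon'P\varepsilon.\tag{24}$$
By (5), both $|\varepsilon|^2/n$ and $\varepsilon'P\varepsilon/l$ have bounded second moments.

Where (7) holds, the right side of (24) is at most $C(|\varepsilon|^2/n+\varepsilon'P\varepsilon/l)$. By the Cauchy–Schwarz inequality and (18), this part of $\mathcal G^c$ contributes at most $Cv$.

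Where (7) fails, the right side is at most $|\hat\beta-\beta|^2+n\,\varepsilon'P\varepsilon/l$. By the Cauchy–Schwarz inequality and (A4), this part contributes at most $Cn^Ke^{-cn}\le Cv$. This proves the first assertion.

Finally, $\bar\beta(\pi^\circ)$ is the projection of $\beta$ onto a segment containing $\bar\beta(\check\pi)$. Hence $|\bar\beta(\check\pi)-\bar\beta(\pi^\circ)|^2\le\ell(\check\pi)-\ell(\pi^\circ)$, which gives the second assertion. ∎

### Proof of Corollary 1

Take $\sigma=1$. On $\mathcal G$, the vector $\bar\beta(\pi)-\beta$ has the form (15), with
$$\alpha_1=\pi\theta_I+(1-\pi)\theta_P\ge c,\qquad\alpha_2=(1-\pi)\theta_P.$$
Since $\tau_1\ge ck/n$, inequality (16) gives $\ell(\pi^\circ)\ge ck/n-\zeta v$ on $\mathcal G$. For small $c_*$, (18) gives $\mathbb P(\mathcal G)\ge1/2$. Hence $R\ge ck/n-Cv$.

If $k$ exceeds a sufficiently large multiple of $nv$, then $R\ge ck/n$ with a smaller $c$. The result follows from Proposition 2 and (1). ∎

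### Proof of Proposition 3

In this proof, constants may depend on the distribution of the data.

We first prove convergence in probability. The TSLS estimator is consistent. If $\mathbb E[x_i'\varepsilon_i]=0$, so is OLS, and hence so is every convex combination.

Otherwise, $d$ has a nonzero probability limit. Also, $0\le\hat\kappa\le\varepsilon'P\varepsilon/|\varepsilon|^2=O_p(1/n)$. It follows that (3) holds with probability tending to one, and that $\beta_L$ is consistent. Both traces in (2) are $O_p(1/n)$, while $\hat\sigma^2$ and $\check\sigma^2$ are $O_p(1)$. Thus $\check\pi\to0$ in probability, and $\bar\beta(\check\pi)$ is again consistent.

We now pass to expectations. Truncate $x_i$ and $z_i$ at a level high enough that their second-moment matrices remain positive definite. Hoeffding's inequality, applied entrywise, then gives a constant $c>0$ with the following property. For any fixed set $S$ of at most $n_0$ indices, the Gram matrices of the $x_i$ and of the $z_i$, $i\notin S$, both dominate $cnI$ except on an event $\mathcal B_S$ of probability at most $Ce^{-cn}$.

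Let $\mathcal A:=\{X'X\succeq cnI,\ Z'Z\succeq cnI\}$. On $\mathcal A$, the algebraic inequality (24) gives
$$\ell(\check\pi)\le C(|\varepsilon|^2/n+|Z'\varepsilon|^2/n).$$
The first term is uniformly integrable by the $L^1$ law of large numbers. The second converges in distribution, and its mean equals that of its limit, so it is uniformly integrable too. Therefore $\mathbb E[\ell(\check\pi)1_{\mathcal A}]\to0$.

For the complement, we use a classical identity (see Wu, 1986). The estimator $\hat\beta$ is the weighted average of the OLS estimators $\hat\beta_S$ computed on all subsets $S$ of size $n_0$, with weights proportional to $\det(X_S'X_S)$. This follows from Cramer's rule and the Cauchy–Binet formula. By (24),
$$\ell(\check\pi)\le\sum_{|S|=n_0}|\hat\beta_S-\beta|^2+n\sum_{i=1}^n\varepsilon_i^2.$$
Now $\mathcal A^c\subset\mathcal B_S$, and $\mathcal B_S$ is independent of the observations in $S$. Using this for each term, with $S=\{i\}$ in the second sum, we get
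$$\mathbb E[\ell(\check\pi)1_{\mathcal A^c}]\le C(n^{n_0}+n^2)e^{-cn}\to0.\qquad∎$$

### Proof of Proposition 4

We may allow the estimator to know $M$, so that $D$ is observed. Introduce local parameters $s,t\in\mathbb R^k$ by
$$\sqrt{2n}\,\beta=s+t,\qquad\sqrt{2n}\,(\beta+\gamma)=s-t.$$
Then
$$y=\{(M+D)s+(M-D)t\}/\sqrt{2n}+e.$$
The Gram matrix of this regression tends in probability to $I_{2k}$, and the law of $D$ is free of the parameters. The model is therefore locally asymptotically normal. Its limit experiment consists of independent $Y_1\sim N(s,I)$ and $Y_2\sim N(t,I)$. Moreover, $\sqrt{2n}(\hat\beta,\tilde\beta)$ converges in distribution to $(Y_1,Y_1+Y_2)$.

With $P_X$ the projection onto the columns of $X$,
$$n\ell(\pi^\circ)\le n|\hat\beta-\beta|^2\le2\|n(X'X)^{-1}\|\,(|D\gamma|^2+|P_Xe|^2).$$
For large $n$, the right side is bounded in $L^2$. Indeed, $|\gamma|=O(n^{-1/2})$, $|P_Xe|^2\sim\chi_k^2$, and $X'X$ dominates a standard Wishart matrix with $n-l$ degrees of freedom. By uniform integrability,
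$$\limsup2nR\le\min_\pi\mathbb E|Y_1+(1-\pi)Y_2-s-t|^2=k+\frac{k|t|^2}{k+|t|^2}.\tag{25}$$

Suppose that $2n\sup_{\beta,\gamma}\{\operatorname{MSE}(b_n)-R\}\le r<\infty$ along a subsequence. Then $\sqrt{2n}\,b_n$ is tight at $s=t=0$. By Prohorov's theorem and Le Cam's third lemma, it converges in distribution under every $(s,t)$ along a further subsequence.

The asymptotic representation theorem (van der Vaart, 1998, Chapters 7 and 9) states that such limit laws are those of a single randomized statistic $\phi$ in the limit experiment. By Fatou's lemma and (25),
$$\mathbb E_{s,t}|\phi-s-t|^2\le r+k+\frac{k|t|^2}{k+|t|^2}\qquad\text{for all }s,t.$$

Integrate over independent priors $s\sim N(0,AI)$ and $t\sim N(0,aI)$, writing $\mathbb E_a$ for the marginal expectation. The Bayes risk is $kA/(1+A)+ka/(1+a)$. By Jensen's inequality, the last term above has mean at most $ka/(1+a)$. With $\psi:=\phi-AY_1/(1+A)$, it follows that
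$$\mathbb E_a\Big|\psi-\frac a{1+a}Y_2\Big|^2\le r+\frac k{1+A}.$$

We add these inequalities for $a=0$ and $a=k^{-1/2}$. The two marginal laws differ only in the distribution of $Y_2$. For $a=k^{-1/2}$, on the event $|Y_2|^2\ge k$, their density ratio satisfies
$$(1+a)^{-k/2}\exp\Big\{\frac{a|Y_2|^2}{2(1+a)}\Big\}\ge e^{-ka^2/2}=e^{-1/2},$$
and $z:=aY_2/(1+a)$ satisfies $|z|^2\ge1/4$. Since $|\psi|^2+|\psi-z|^2\ge|z|^2/2$,
$$2r+\frac{2k}{1+A}\ge\frac{e^{-1/2}}8\,\mathbb P(\chi_k^2\ge k).$$
Let $A\to\infty$. The probability on the right is positive for each $k$ and tends to $1/2$, so it is bounded below by an absolute positive constant. ∎

### Proof of Proposition 5

(i) By translation equivariance we may take $\beta=0$, and use the preceding limit with $s=t=0$. We have $2n\operatorname{tr}V\to k$ in probability, while $2n|d|^2$ converges in distribution to $x:=|Y_2|^2$. Therefore $\sqrt{2n}\,\bar\beta(\hat\pi)$ converges in distribution to $Y_1+xY_2/(k+x)$.

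The function $x^3/(k+x)^2$ is convex, since its second derivative is $6k^2x/(k+x)^4$. Fatou's lemma and Jensen's inequality give
$$\liminf2n\operatorname{MSE}(\bar\beta(\hat\pi))\ge k+\mathbb E\frac{x^3}{(k+x)^2}\ge k+\frac k4.$$
Subtracting (25) proves the claim.

(ii) The hypotheses imply that $k\to\infty$ and $l/\sqrt n\to\infty$. All limits below are in probability, in the operator or Euclidean norm. Since $l/n\to0$, inequality (6) gives
$$X'X/n-2I\to0,\qquad X'PX/n-I\to0,\qquad A_P/n-I\to0,$$
$$X'\varepsilon/n-\gamma\to0,\qquad X'P\varepsilon/n\to0.$$
Hence $d-\gamma/2\to0$, $\tilde\sigma^2\to2$ and $\hat\sigma^2\to3/2$. It follows that
$$\hat\pi=(5+o_p(1))\,k/n,\qquad\hat\pi_S=(2s^2+o_p(1))\,k/n.$$
Both proportions thus exceed $k/n$ with probability tending to one.

In Proposition 1, we have $\rho=\gamma/2$, $\xi_P\to1$ and $s_P\sim2\chi^2_{l-k}$. Consequently, $\theta_P\to1$ and
$$m_Pw_P'd=(1+o_p(1))\,l/(2n).$$
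Inequalities (16) and (17), with $F_\kappa=Q_P$, give
$$u_P'd=O_p(k/n+n^{-1/2})=o_p(l/n).$$
Therefore $(\tilde\beta-\beta)'d\ge l/(4n)$ with probability tending to one. With probability tending to one, each of the two proportions then satisfies
$$\ell(\pi)-\ell(\pi^\circ)\ge\ell(\pi)-\ell(0)\ge2\pi(\tilde\beta-\beta)'d\ge\frac{kl}{2n^2}.$$
The excess loss is always nonnegative, so taking expectations completes the proof. ∎
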